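\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Optimal Gradient Methods for Bilevel Optimization with Nonconvex PL Lower-Level and Discontinuous Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel problems whose nonconvex lower level satisfies the Polyak-{\L}ojasiewicz (PL) condition can be solved to $\epsilon$-stationarity in $O(\epsilon^{-2})$ iterations (Huang, 2023). This theorem assumes that the lower-level Hessian is Lipschitz and is nonsingular at the minimizer, which makes the lower level locally strongly convex. We remove both assumptions. Our lower level needs only a Lipschitz gradient, the PL condition and a unique minimizer, and it may be nonconvex in every neighborhood of that minimizer. We propose a multi-scale bilevel method (MuSBiO) that uses gradients only and whose gradient complexity is polylogarithmic in the dimension. It finds a $(\delta,\epsilon)$-Goldstein stationary point of the hyper-objective $F$ with $\tilde O(\delta^{-1}\epsilon^{-3})$ gradients, even when the upper level is nonsmooth and stochastic. For smooth $F$ and a smooth deterministic upper level, it reaches $\E\|\nabla F(x)\|\le\epsilon$ with $\tilde O(\epsilon^{-2}+\omega^2\epsilon^{-4})$ gradients, where $\omega$ bounds the jumps of the lower-level Hessian. We prove that both rates are optimal up to logarithms among all randomized first-order methods, even with exact oracles. Thus, up to logarithms, the rate $\epsilon^{-2}$ holds exactly when $\omega=O(\epsilon)$.
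\end{abstract}

\section{Introduction}
Bilevel optimization models tasks, such as hyperparameter learning and meta learning, in which one minimization problem is nested in another. We study the problem
\begin{align}\label{eq:P}
\min_{x\in\X}\ & F(x)\equiv f(x,y^*(x)) & \mbox{(Upper-Level)}\\
\mbox{s.t.}\ & y^*(x)=\arg\min_{y\in\R^p}g(x,y), & \mbox{(Lower-Level)}\nonumber
\end{align}
where $\X\subseteq\R^d$ is closed and convex. Both levels may be nonconvex, and $g(x,\cdot)$ satisfies the PL condition.

Theorem~1 of Huang~\cite{huang23} shows that the MGBiO method finds an $\epsilon$-stationary point of \eqref{eq:P} in $O(\epsilon^{-2})$ iterations. Besides first-order assumptions and a unique minimizer, it requires that $\nabla^2_{yy}g(x,y^*(x))\succeq\mu I$ and that $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ be Lipschitz. These conditions make $g(x,\cdot)$ strongly convex on a ball of fixed radius around $y^*(x)$. They exclude the following problems.

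\textbf{1). Piecewise Quadratic Losses.} In meta learning with the squared hinge loss, one takes $g(x,y)=\frac12\|y-x\|^2+\frac12\sum_i\max\{0,1-\ip{c_i}{y}\}^2$. The gradient is Lipschitz, but the Hessian jumps.

\textbf{2). Nonconvexity at Every Scale.} Let $g(x,y)=\varphi(y-x)$, where
\[
\varphi(0)=0,\qquad \varphi'(u)=u\big(2+\sin(3\ln|u|)\big).
\]
Then $|\varphi''|\le6$ and $\varphi'(u)^2\ge u^2\ge\frac23\varphi(u)$. So $g$ has a Lipschitz gradient and is PL with a unique minimizer. However, $\varphi''(u_j)=-1$ along a sequence $u_j\uparrow0$. Take $f=y$ and $\lambda_j=-\varphi'(u_j)\to0^+$. The penalized function $g+\lambda_jf$ has a strict local maximum in $y$, so it is not PL.

\begin{table}[t]
\centering
\caption{Complexity for a PL lower level. ``Gradient'' means $\|\nabla F\|\le\epsilon$ for smooth $F$, and ``Goldstein'' means $\mathrm{dist}(0,\partial_\delta F)\le\epsilon$. A Lipschitz gradient always gives jumps $\omega=O(1)$. Our lower bounds hold in the ranges given in Remark~\ref{rem:tight}.}
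\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Criterion}&\textbf{Method}&\textbf{Hessian of $g$}&\textbf{Further condition}&\textbf{Complexity}\\ \hline
Gradient&MGBiO \cite{huang23}, HJFBiO \cite{huang24}&Lipschitz&nonsingular at $y^*$&$O(\epsilon^{-2})$\\
Gradient&Penalty method \cite{cxz}&Lipschitz&$g+\lambda f$ is PL&$\tilde O(\epsilon^{-2})$\\
Gradient&Finite differences of $F$&no condition&unique minimizer&$\tilde O(d\,\epsilon^{-2})$\\
Gradient&MuSBiO (Theorems \ref{th:2}, \ref{th:3})&jumps at most $\omega$&unique minimizer&$\tilde\Theta(\epsilon^{-2}+\omega^2\epsilon^{-4})$\\ \hline
Goldstein&Method of \cite{ks} applied to $F$&no condition&unique minimizer&$\tilde O(d\,\delta^{-1}\epsilon^{-3})$\\
Goldstein&MuSBiO (Theorems \ref{th:1}, \ref{th:3})&no condition&unique minimizer&$\tilde\Theta(\delta^{-1}\epsilon^{-3})$\\ \hline
\end{tabular}}
\end{table}

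Work on PL lower levels falls into two classes. The first class \textbf{keeps the Lipschitz Hessian}. Huang~\cite{huang24} replaced the Hessians in MGBiO by finite differences. Penalty methods \cite{kwon,cxz,shi} allow several minimizers, but they assume a PL or error bound condition for $g+\lambda f$. GALET \cite{galet} and its Newton variant \cite{dong} assume a spectral gap and bound a KKT residual. Chen, Li and So \cite{cls} treat convex solution sets by a zeroth-order method.

The second class \textbf{needs no Lipschitz Hessian}. BOME \cite{bome} and PBGD \cite{shen} measure stationarity of a reformulation, not of $F$. Zeroth-order methods such as \cite{ks} can be run on accurate values of $F$, at the cost of a factor $d$. The closest work is by Yang, Jiang and Yue \cite{yjy}. They evaluate the penalty direction at a randomly perturbed $x$, so that a uniformly small error in values becomes a small bias in gradients. We use this principle too. Their setting allows several minimizers, but their bounds count outer iterations, and each iteration needs an approximate \emph{global} minimizer of $g+\lambda f$. By the second example, the PL condition on $g$ does not guarantee that gradient descent finds one. This leaves the following question.
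\begin{tcolorbox}
\textbf{How many gradients are needed to find a stationary point of $F$ when the PL lower level has no second-order regularity?}
\end{tcolorbox}

We determine the dependence on the accuracy up to logarithmic factors (see Table~\ref{tab:1}). Our contributions are as follows.
\begin{itemize}
\item[(1)] We construct a hyper-gradient estimator from differences of lower-level gradients at rapidly shrinking scales. Its cost is polylogarithmic in the dimension and in the inverse bias. It minimizes no function other than $g(x,\cdot)$.
\item[(2)] We prove that MuSBiO finds a Goldstein stationary point with $\tilde O(\delta^{-1}\epsilon^{-3})$ gradients. To our knowledge, the best earlier bound for this class is larger by a factor $d$, up to logarithms.
\item[(3)] For the criterion of \cite{huang23} we prove the bound $\tilde O(\epsilon^{-2}+\omega^2\epsilon^{-4})$. The problems of \cite[Theorem 1]{huang23} have $\omega=0$.
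\item[(4)] We prove lower bounds that match both rates up to logarithms, for randomized algorithms with exact values and gradients.
\end{itemize}

\subsection*{Notations}
We write $z=(x,y)$ and $n=d+p$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$. Projection is denoted by $\mathbb P$. The gradient mapping is $\G(x,v,\gamma)=\gamma^{-1}(x-\mathbb P_\X(x-\gamma v))$. It is $1$-Lipschitz in $v$, and it equals $v$ when $\X=\R^d$. The Goldstein subdifferential $\partial_\delta F(x)$ is the closed convex hull of the gradients of $F$ in the open ball of radius $\delta$ around $x$. A tilde on $O$ or $\Theta$ hides logarithms, including those of $n$, and $\lesssim$ hides absolute constants.

\section{Preliminaries}
This section states the assumptions and their basic consequences. All proofs are in the appendix.

\subsection{Assumptions}
\begin{assumption}\label{a:1}
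For every $x\in\R^d$, the function $g(x,\cdot)$ has exactly one minimizer $y^*(x)$, and $\|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-g(x,y^*(x))\big)$ for all $y$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a:2}
The gradient $\nabla g$ is $L_g$-Lipschitz on $\R^n$ and can be evaluated exactly.
\end{assumption}
\begin{assumption}\label{a:3}
The function $f$ is locally Lipschitz. For $z=(x,y)$ and $z'$ outside a null set,
\[
\|\nabla f(z)-\nabla f(z')\|\le\omega_f+L_f\|z-z'\|,\qquad \|\nabla_yf(z)\|\le C_{fy}+L_f\|y-y^*(x)\|,
\]
and a fresh sample $\xi$ gives an unbiased estimate $\nabla f(z;\xi)$ with $\E\|\nabla f(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:4}
The initial point $\bar x_1\in\X$ satisfies $F(\bar x_1)-\inf_\X F\le\Delta$.
\end{assumption}

By Rademacher's theorem, the derivative $H(z)\in\R^{n\times p}$ of $\nabla g$ with respect to $y$ exists almost everywhere. Its blocks are $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$.
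\begin{definition}\label{d:1}
The Hessian has \emph{jumps at most $\omega_g$}, with constant $L_H$, if
\[
\|H(z)-H(z')\|\le\omega_g+L_H\|z-z'\|\quad\text{for all $z,z'$ outside a null set.}
\]
\end{definition}
We fix any such pair $(\omega_g,L_H)$. \textbf{This adds no assumption}, because $(2L_g,0)$ is always valid.

Up to absolute factors in the constants, Assumptions \ref{a:1}--\ref{a:4} with $\omega_f=\sigma=0$ are Assumptions 1, 3 and 5 of \cite{huang23}, together with the uniqueness imposed in its Theorem~1. We state them on $\R^d$ because our queries may lie slightly outside $\X$. We drop Assumption~2 of \cite{huang23} (nonsingularity) and its Assumption~4, which gives $\omega_g=0$. Our Assumption~\ref{a:3} also allows every Lipschitz $f$.

Put $\kappa=L_g/\mu\ge1$ and $C=C_{fy}+\sigma$. Fix $\delta>0$ and $0<\epsilon\le C$, and define
\[
\hat\omega=\kappa\Big(\sigma+\omega_f+\frac{C\omega_g}{\mu}\Big),\qquad
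\hat L=\kappa^2\Big(L_f+\frac{CL_H}{\mu}\Big),\qquad V=\epsilon+\hat\omega+\hat L\delta .
\]

\subsection{Useful Lemmas}
Let $z^*(x)=(x,y^*(x))$. For $u\in\R^p$, define
\[
h(x,u)=g(x,y^*(x)+u)-g(z^*(x)),\qquad q(x,u)=\nabla g(x,y^*(x)+u)-\nabla g(z^*(x)).
\]
The $y$-block of $q$ is $\nabla_uh$. Call $x$ \emph{regular} if $y^*$ is differentiable at $x$. At such a point, let $J(x)\in\R^{p\times d}$ and $P(x)\in\R^{n\times d}$ be the Jacobians of $y^*$ and $z^*$. Let $\mathrm{GD}(x,y,\rho)$ denote gradient descent on $g(x,\cdot)$, started at $y$ with step $1/L_g$ and stopped when $\|\nabla_yg\|\le\mu\rho$.

\begin{lemma}\label{l:1}
Under Assumptions \ref{a:1}--\ref{a:2}:
\begin{itemize}
\item[(i)] $\frac\mu2\|u\|^2\le h\le\frac{L_g}2\|u\|^2$ and $\mu^2\|u\|^2\le\|\nabla_uh\|^2\le2L_gh$.
\item[(ii)] The map $y^*$ is $\kappa$-Lipschitz and $z^*$ is $2\kappa$-Lipschitz. Almost every $x$ is regular, and at regular points $\nabla_xh(x,u)=P(x)^Tq(x,u)$ for all $u$.
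\item[(iii)] $\mathrm{GD}(x,y,\rho)$ returns a point within $\rho$ of $y^*(x)$ after $O(\kappa\ln(2+\kappa\|y-y^*(x)\|/\rho))$ steps.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:2}
Under Assumptions \ref{a:1}--\ref{a:3}:
\begin{itemize}
\item[(i)] At regular $x$, $\|\nabla_xh(x,u)\|\le4\kappa(\omega_g+L_H\|u\|)\|u\|$.
\item[(ii)] For each $\bar x$ there is $\bar v\in\R^d$ such that $\|P(x)^T\nabla f(z)-\bar v\|\le48V$ for all regular $x$ with $\|x-\bar x\|<\delta$ and almost all $z$ with $\|z-z^*(x)\|\le\delta/2$. Moreover, $F-\ip{\bar v}{\cdot}$ is $48V$-Lipschitz on the ball $\|x-\bar x\|<\delta$.
\end{itemize}
\end{lemma}

\section{Multi-Scale Gradient Bilevel Method}
In this section we describe MuSBiO and state its guarantees.

\subsection{Method}
For smooth $f$, the hyper-gradient at a regular point is $P^T\nabla f$. It does not change if we subtract from $\nabla f$ a vector in the kernel of $P^T$. If such subtractions cancel the $y$-block of $\nabla f$, then the remaining $x$-block is the hyper-gradient. Algorithm~\ref{alg:1} subtracts multiples of $q(x,u)$. Its parameters are
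\[
\theta=\frac{\epsilon}{200\,n\kappa^3(C+V)},\qquad \rho_j=\delta\theta^j,\qquad K=\lceil8\kappa\ln(1/\theta)\rceil .
\]

\begin{algorithm}[ht]
\caption{Multi-Scale Hyper-Gradient Estimator}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x$ and a warm start $y$.
\STATE Draw independently: $\zeta_0,\dots,\zeta_K$ uniform in the unit ball of $\R^d$; $\zeta'$ uniform in the unit ball of $\R^n$; $t_1,\dots,t_K$ exponential with mean $1$; and a sample $\xi$.
\STATE $x_0=x+\rho_1\zeta_0$ and $y_0=\mathrm{GD}(x_0,y,\rho_3)$;
\STATE $v_0=(a_0,r_0)=\nabla f\big((x_0,y_0)+\rho_2\zeta';\xi\big)\in\R^d\times\R^p$;
\FOR{$k=1,\dots,K$}
\STATE $x_k=x_{k-1}+\rho_{2k+1}\zeta_k$ and $y_k=\mathrm{GD}(x_k,y_{k-1},\rho_{2k+3})$;
\STATE $u_k=\rho_{2k+2}\,t_k\,r_{k-1}/\|r_{k-1}\|$ (zero if $r_{k-1}=0$) and $\lambda_k=\|r_{k-1}\|/(2L_g\rho_{2k+2})$;
\STATE $v_k=(a_k,r_k)=v_{k-1}-\lambda_k\big(\nabla g(x_k,y_k+u_k)-\nabla g(x_k,y_k)\big)$;
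\ENDFOR
\STATE \textbf{Output:} the estimate $w=a_K$ and the next warm start $y_K$.
\end{algorithmic}
\end{algorithm}

For quadratic $g$ and $t_k=1$, line 8 computes the Neumann series used in \cite{gw}. In our setting two difficulties arise.

First, $\nabla_uh$ is not monotone, so a step of fixed length need not shrink $r_k$. An exponential length satisfies $\E\psi'(t)=\E\psi(t)-\psi(0)$, an identity used in nonsmooth optimization by Zhang and Cutkosky \cite{zc}. It lets quadratic growth take the place of convexity.

Second, $P^Tq=\nabla_xh$ can be as large as $q$, however small $u$ is. But $h=O(\|u\|^2)$, so $\nabla_xh$ averages out over a ball much larger than $\|u\|$, provided that $u$ does not depend on the point in that ball. For this reason each stage draws a new perturbation of $x$. The perturbation is much larger than the current displacement $u_k$ and much smaller than the scales of the earlier stages. All stages then refer to nearly the same point, and so to the same matrix $P$.

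\begin{algorithm}[ht]
\caption{MuSBiO Algorithm}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,T,\eta$, an initial point $\bar x_1\in\X$ and a warm start $\bar y\in\R^p$.
\FOR{$s=1,\dots,S$}
\STATE $\mathcal D_s=\{m:\bar x_s+m\in\X,\ \|m\|\le\delta/2\}$ and $m_1=0$;
\FOR{$t=1,\dots,T$}
\STATE Draw $\tau_t$ uniformly from $[0,1]$ and set $\tilde x_t=\bar x_s+\frac1T(m_1+\dots+m_{t-1}+\tau_tm_t)$;
\STATE Compute $w_t$ by Algorithm \ref{alg:1} at $\tilde x_t$, using the latest warm start;
\STATE $m_{t+1}=\mathbb P_{\mathcal D_s}(m_t-\eta w_t)$;
\ENDFOR
\STATE $\bar x_{s+1}=\bar x_s+\frac1T(m_1+\dots+m_T)$;
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $\bar x_1,\dots,\bar x_S$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} feeds the estimates into a projected momentum iteration. It is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{cmo}, adapted to $\X$; see \cite{bk} for a study of the constrained case. We include its analysis because $F$ need not be globally Lipschitz.

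\subsection{Convergence Results}
Let $Z=\sum_{k=0}^K\rho_{2k+1}\zeta_k$. Our potential function is the smoothed objective $\bar F(x)=\E F(x+Z)$. We first give two lemmas on the estimator.

\begin{lemma}\label{l:3}
Under Assumptions \ref{a:1}--\ref{a:3}, Algorithm~\ref{alg:1} satisfies $\|r_k\|_{L^2}\le2C(1-\frac1{8\kappa})^k$. In particular, $\sum_{k=0}^K\|r_k\|_{L^2}\le16\kappa C$ and $\|r_K\|_{L^2}\le2C\theta$.
\end{lemma}

\begin{lemma}\label{l:4}
Under Assumptions \ref{a:1}--\ref{a:3}, let $\|x-\bar x\|\le\delta/2$ and let $\bar v$ be as in Lemma~\ref{l:2}. For every warm start, the output of Algorithm~\ref{alg:1} at $x$ satisfies
\[
\|\E w-\nabla\bar F(x)\|\le\epsilon,\qquad \|w-\bar v\|_{L^2}\le211V .
\]
\end{lemma}

\subsubsection{Convergence with nonsmooth $F(x)$}
\begin{theorem}\label{th:1}
Under Assumptions \ref{a:1}--\ref{a:4}, run Algorithm~\ref{alg:2} with
\[
T=\lceil(211V/\epsilon)^2\rceil,\qquad \eta=\frac{\delta}{422V\sqrt T},\qquad S=\Big\lceil\frac{4\Delta}{\delta\epsilon}\Big\rceil+4 .
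\]
Then, for every $\gamma>0$,
\[
\E\min_{v\in\partial_\delta F(\hat x)}\|\G(\hat x,v,\gamma)\|\le9\epsilon+\frac{\delta}{2\gamma}.
\]
When $\X=\R^d$, we have $\E\,\mathrm{dist}(0,\partial_\delta F(\hat x))\le9\epsilon$. The number of iterations is
\[
ST=O\Big(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(1+\frac{(\hat\omega+\hat L\delta)^2}{\epsilon^2}\Big)\Big).
\]
Each iteration uses one gradient of $f$ and $O(\kappa^2\ln^2(1/\theta))$ gradients of $g$. The first uses $O(\kappa\ln(2+\|\bar y-y^*(\bar x_1)\|/\delta))$ further gradients of $g$.
\end{theorem}

\begin{remark}
Take $(\omega_g,L_H)=(2L_g,0)$ and $\delta\le1$. With no condition on second derivatives, MuSBiO needs $O(\delta^{-1}\epsilon^{-3})$ upper-level gradients, independently of the dimension, and $O(\delta^{-1}\epsilon^{-3}\ln^2(n/\epsilon))$ lower-level gradients.
\end{remark}

\subsubsection{Convergence with smooth $F(x)$ or small jumps}
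\begin{theorem}\label{th:2}
In the setting of Theorem~\ref{th:1}, let $\gamma\hat L\le1$ and $\delta=\gamma\epsilon$. The number of iterations is then
\[
O\Big(\Big(1+\frac{\Delta}{\gamma\epsilon^2}\Big)\Big(1+\frac{\hat\omega^2}{\epsilon^2}\Big)\Big).
\]
\begin{itemize}
\item[(i)] If $\nabla F$ is $L_F$-Lipschitz and $\gamma L_F\le1$, then $\E\|\G(\hat x,\nabla F(\hat x),\gamma)\|\le11\epsilon$.
\item[(ii)] If $\hat\omega\le\epsilon$, then $\E\max_{v\in\partial_\delta F(\hat x)}\|\G(\hat x,v,\gamma)\|\le300\epsilon$, with no smoothness condition on $F$.
\end{itemize}
\end{theorem}

\begin{remark}
In the setting of \cite[Theorem 1]{huang23} we have $\hat\omega=0$, and we recover $O(\epsilon^{-2})$ iterations for the same criterion, in expectation. Each iteration uses polylogarithmically many gradients in place of a Hessian and its SVD. We claim no speed-up over \cite{huang24} in this special case. Part (ii) extends the rate to jumps of size $O(\epsilon)$, and it controls every Clarke subgradient at $\hat x$. Part (i) covers jumps of any size.
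\end{remark}

\section{Lower Complexity Bound}
In the bounds above, a jump of the Hessian costs as much as gradient noise, although $\nabla g$ is exact. This section shows that the cost is unavoidable. A \emph{query} at any point $z$ returns $f(z)$, $g(z)$, $\nabla f(z)$ and $\nabla g(z)$ exactly.

\begin{theorem}\label{th:3}
There are absolute constants $c,\epsilon_0,C_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\delta,\omega\in[\epsilon,1]$. Set $p=1$, $d=\lceil1/(\delta\epsilon)\rceil\lceil\epsilon^{-4}\rceil$, $\X=\R^d$ and $\bar x_1=0$. For every randomized algorithm that makes at most
\[
\frac{c}{\delta\epsilon}\Big(1+\frac{\omega^2}{\epsilon^2\ln(1/\epsilon)}\Big)
\]
queries, there is a problem satisfying Assumptions \ref{a:1}--\ref{a:4} such that:
\begin{itemize}
\item[(i)] $g(x,\cdot)$ is $\frac12$-strongly convex, $y^*(0)=0$, $\sigma=\omega_f=0$, and $\nabla F$ is $L_F$-Lipschitz;
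\item[(ii)] $L_g,L_H,L_f,L_F,C_{fy},\Delta\le C_0$ and $\omega_g\le C_0\omega$;
\item[(iii)] with probability at least $2/3$, the output satisfies $\|\nabla F(\hat x)\|\ge\mathrm{dist}(0,\partial_\delta F(\hat x))\ge2\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tight}
With $\delta=\epsilon$, Theorems \ref{th:2} and \ref{th:3} give the complexity $\tilde\Theta(\epsilon^{-2}+\omega^2\epsilon^{-4})$ for $\epsilon\le\omega\le1$. For smaller $\omega$, the lower bound $\epsilon^{-2}$ already holds for single-level problems \cite{carmon}. With $\omega=1$, Theorems \ref{th:1} and \ref{th:3} give $\tilde\Theta(\delta^{-1}\epsilon^{-3})$ for $\epsilon\le\delta\le1$. In both cases the dimension is polynomial in $1/\epsilon$, and the gap is $O(\ln^3(1/\epsilon))$.
\end{remark}

\begin{remark}
For smooth $F$, the bilevel lower bounds of \cite{cjz} are of order $\epsilon^{-2}$ with exact oracles, and the larger bounds of \cite{cjz,gu} need oracle noise. The exact-oracle Goldstein bound of Kornowski \cite{kor} concerns nonsmooth objectives. In Theorem~\ref{th:3}, the oracle is exact and $f$, $g$, $y^*$ and $F$ all have Lipschitz gradients.

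In our construction, a query at distance $s$ from $y^*(x)$ sees only the gradient of a random approximation of $y^*$ that is accurate to $O(\omega s)$. The chain and the radial map come from \cite{carmon}, and noise confined to the next link appears in \cite{arj}. Blocks whose hidden direction is revealed weakly by each answer appear in \cite{peng}. The use of a squared kernel in Lemma~\ref{l:probe} is inspired by Vyb\'iral \cite{vyb}.
\end{remark}

\section{Conclusions}
We showed that a PL lower level with a unique minimizer needs no second-order assumption, and we determined the cost of Hessian jumps up to logarithms. Several questions remain. Our method requires exact lower-level gradients, so it does not replace the theorems of \cite{huang23} on lower-level noise. We have not optimized the dependence on $\kappa$. Finally, our bounds count oracle calls in exact arithmetic. The finest scale in Algorithm~\ref{alg:1} is $\delta e^{-\Theta(\kappa\ln^2(1/\theta))}$, so a direct implementation would need extended precision.

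\appendix
\section{Appendix}
We begin with two standard facts.

\begin{lemma}[\cite{kns}]\label{l:pl}
Let $\varphi$ be $L$-smooth and $\mu$-PL with unique minimizer $y^*$. Then $\varphi(y)-\varphi(y^*)\ge\frac\mu2\|y-y^*\|^2$ and $\|\nabla\varphi(y)\|\ge\mu\|y-y^*\|$. A gradient step of size $1/L$ multiplies $\varphi-\varphi(y^*)$ by at most $1-\mu/L$.
\end{lemma}

\begin{lemma}\label{l:ball}
Let $\varphi$ be locally Lipschitz on $\R^l$, let $\zeta$ be uniform in the unit ball, and let $\varphi_\rho(x)=\E\varphi(x+\rho\zeta)$. Then $\varphi_\rho$ is $C^1$, and:
\begin{itemize}
\item[(i)] $\nabla\varphi_\rho(x)=\E\nabla\varphi(x+\rho\zeta)$, and this vector has norm at most $(l/\rho)\sup|\varphi|$.
\item[(ii)] Suppose that, outside a null set, any two values of $\nabla\varphi$ on the union of the $\rho$-balls around $x$ and $x'$ differ by at most $A$. Then $|\varphi_\rho(x)-\varphi(x)|\le A\rho$ and $\|\nabla\varphi_\rho(x)-\nabla\varphi_\rho(x')\|\le lA\|x-x'\|/\rho$.
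\end{itemize}
\end{lemma}
\begin{proof}
For (i), differentiate under the integral and apply the divergence theorem. For the first bound in (ii), subtract a linear function so that $\varphi$ becomes $A$-Lipschitz on the ball, and use $\E\zeta=0$. For the second, we may assume $\|x-x'\|<\rho$. The two balls share a ball of radius $\rho-\|x-x'\|$, so their uniform laws have total variation distance at most $l\|x-x'\|/\rho$. This also proves that $\nabla\varphi_\rho$ is continuous.
\end{proof}

\subsection{Convergence Analysis of MuSBiO}

\begin{proof}[Proof of Lemma \ref{l:1}]
Part (i) follows from Lemma~\ref{l:pl} and $L_g$-smoothness. For (ii),
\[
\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x',y^*(x))-\nabla_yg(x,y^*(x))\|\le L_g\|x-x'\|.
\]
Rademacher's theorem and the chain rule for the $C^1$ function $g$ give the remaining claims. For (iii), the stopping rule and (i) give the accuracy. After $j$ steps we have $\|\nabla_yg\|^2\le L_g^2e^{-j/\kappa}\|y-y^*(x)\|^2$, which gives the count.
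\end{proof}

\begin{proof}[Proof of Lemma \ref{l:2}]
Let $W\subset\R^n$ be bounded, open and convex, and put $\omega'=\omega_g+L_H\,\mathrm{diam}\,W$. Let $H_0$ be the value of $H$ at a point of $W$ outside the null set of Definition~\ref{d:1}. Then $\|H-H_0\|\le\omega'$ almost everywhere on $W$. Weak derivatives commute, so $H^T$ is the weak Jacobian of $\nabla_yg$. Mollify $g$, integrate along a segment and pass to the limit. For $z,z'\in W$ this gives
\begin{align}
\|\nabla_yg(z)-\nabla_yg(z')-H_0^T(z-z')\|&\le\omega'\|z-z'\|,\label{eq:h1}\\
\|\nabla g(z)-\nabla g(z')-H_0u\|&\le\omega'\|u\|\qquad\text{if }z-z'=(0,u).\label{eq:h2}
\end{align}
Let $x$ be regular with $z^*(x)\in W$. Apply \eqref{eq:h1} to $z^*(x+se)$ and $z^*(x)$, where $\nabla_yg$ vanishes, and let $s\to0$. We obtain
\begin{equation}\label{eq:h3}
\|H_0^TP(x)\|\le2\kappa\omega'.
\end{equation}

(i) Let $W$ contain the segment from $z^*(x)$ to $z^*(x)+(0,u)$. By \eqref{eq:h2} and \eqref{eq:h3},
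\[
\|P^Tq\|\le\|P^TH_0u\|+2\kappa\omega'\|u\|\le4\kappa\omega'\|u\|.
\]
Now shrink $W$ to the segment.

(ii) Let $x,x'$ be regular, and let $W$ contain $z^*(x)$ and $z^*(x')$. By \eqref{eq:h1} and Lemma~\ref{l:1}(i), $\|H_0^T(0,u)\|\ge(\mu-\omega')\|u\|$ for small $u$, and hence for all $u$. For a unit vector $e$, take $u=(J(x)-J(x'))e$. Then $(0,u)=(P(x)-P(x'))e$ and $\|u\|\le2\kappa$. By \eqref{eq:h3}, $\mu\|u\|\le4\kappa\omega'+2\kappa\omega'$. Shrinking $W$ to the segment gives
\[
\|J(x)-J(x')\|\le\frac{6\kappa}{\mu}\big(\omega_g+2\kappa L_H\|x-x'\|\big).
\]
Fix a regular $x'$ with $\|x'-\bar x\|<\delta$. Fix $z'$ outside the null set of Assumption~\ref{a:3}, so close to $z^*(\bar x)$ that $\|z'-z^*(\bar x)\|\le\delta/2$ and $\|\nabla_yf(z')\|\le2C$. Put $\bar v=P(x')^T\nabla f(z')$. For $x$ and $z$ as in the statement, $\|z-z'\|\le3\kappa\delta$, and so
\begin{align*}
\|P(x)^T\nabla f(z)-\bar v\|&\le\|P(x)\|\,\|\nabla f(z)-\nabla f(z')\|+\|J(x)-J(x')\|\,\|\nabla_yf(z')\|\\
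&\le2\kappa(\omega_f+3\kappa L_f\delta)+\frac{12\kappa C}{\mu}(\omega_g+4\kappa L_H\delta)\le48V.
\end{align*}
Averaging over $z$ shows that $f_\rho\circ z^*-\ip{\bar v}{\cdot}$ is $48V$-Lipschitz on the ball for every $\rho\le\delta/2$. Let $\rho\to0$.
\end{proof}

In the next two proofs, write $z_k=(x_k,y_k)$, $X=x_K=x+Z$, and $\hat q_k=\nabla g(x_k,y_k+u_k)-\nabla g(z_k)$. Note that $\theta\le1/(400\kappa^3)$. We have $\|y_k-y^*(x_k)\|\le\rho_{2k+3}$ and $\|X-x_k\|\le2\rho_{2k+3}$, so
\begin{equation}\label{eq:near}
\|z_k-z^*(X)\|\le5\kappa\rho_{2k+3}\qquad(0\le k\le K).
\end{equation}
Since $\nabla g$ is $L_g$-Lipschitz,
\begin{equation}\label{eq:err}
\lambda_k\|\hat q_k-q(x_k,u_k)\|\le\theta\|r_{k-1}\|,\qquad
\lambda_k\|\hat q_k-q(X,u_k)\|\le5\kappa\theta\|r_{k-1}\|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:3}]
The point $(x',y')=z_0+\rho_2\zeta'$ almost surely avoids the null set of Assumption~\ref{a:3}, and $\|y'-y^*(x')\|\le3\kappa\rho_2$. Since $3\kappa L_f\rho_2\le3V\theta\le\epsilon\le C$, we get $\|r_0\|_{L^2}\le2C$.

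Condition on all random variables except $t_k$. This fixes $x_k$, $\lambda_k$ and $r=r_{k-1}$, and we may assume $r\ne0$. Put $\rho=\rho_{2k+2}$ and $\psi(t)=h(x_k,\rho tr/\|r\|)$. Since $\psi(0)=0$, integration by parts and Lemma~\ref{l:1}(i) give
\[
\E\psi'(t_k)=\E\psi(t_k)\ge\tfrac\mu2\rho^2\,\E t_k^2=\mu\rho^2 .
\]
Also $\ip{r}{\nabla_uh(x_k,u_k)}=\|r\|\psi'(t_k)/\rho$ and $\|\nabla_uh(x_k,u_k)\|^2\le2L_g\psi(t_k)$. Hence
\begin{align*}
\E\|r-\lambda_k\nabla_uh(x_k,u_k)\|^2&\le\|r\|^2-\frac{2\lambda_k\|r\|}{\rho}\E\psi(t_k)+2L_g\lambda_k^2\,\E\psi(t_k)\\
&=\|r\|^2\Big(1-\frac{\E\psi(t_k)}{2L_g\rho^2}\Big)\le\Big(1-\frac1{2\kappa}\Big)\|r\|^2 .
\end{align*}
By \eqref{eq:err}, $\|r_k\|_{L^2}\le(1-\frac1{4\kappa}+\theta)\|r_{k-1}\|_{L^2}\le(1-\frac1{8\kappa})\|r_{k-1}\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:4}]
The point $X$ has a density, so it is almost surely regular. Multiply $v_K=v_0-\sum_k\lambda_k\hat q_k$ by $P(X)^T$, and use $P(X)^Tv_K=w+J(X)^Tr_K$. Lemma~\ref{l:1}(ii), \eqref{eq:err} and Lemma~\ref{l:3} give
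\begin{equation}\label{eq:id}
w=P(X)^Tv_0-\sum_{k=1}^K\lambda_k\nabla_xh(X,u_k)+e,
\end{equation}
where
\[
\|e\|_{L^2}\le\kappa\|r_K\|_{L^2}+10\kappa^2\theta\sum_{k=1}^K\|r_{k-1}\|_{L^2}\le162\kappa^3C\theta .
\]

\emph{Bias.} The pair $(\lambda_k,u_k)$ is a function of $\zeta_0,\dots,\zeta_{k-1},\zeta',\xi,t_1,\dots,t_k$. Condition on all variables except $\zeta_k$. Then this pair is fixed, while $X$ is uniform on a ball of radius $\rho_{2k+1}$. Lemma~\ref{l:ball}(i) and $0\le h\le\frac{L_g}2\|u\|^2$ give
\[
\big\|\E_{\zeta_k}\lambda_k\nabla_xh(X,u_k)\big\|\le\lambda_k\frac{d}{\rho_{2k+1}}\cdot\frac{L_g}{2}\rho_{2k+2}^2t_k^2=\frac{d\theta}{4}t_k^2\|r_{k-1}\| .
\]
Since $t_k$ is independent of $r_{k-1}$, the mean of the sum in \eqref{eq:id} has norm at most $8n\kappa C\theta$.

Next, condition on $\zeta_0,\dots,\zeta_K$, which fixes $z_0$ and $X$. The conditional mean of $v_0$ is $\nabla f_{\rho_2}(z_0)$. On sets of diameter at most $\delta$, values of $\nabla f$ differ by at most $\omega_f+L_f\delta\le V/\kappa$. So Lemma~\ref{l:ball}(ii) and \eqref{eq:near} yield
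\[
\|P(X)^T\nabla f_{\rho_2}(z_0)-\nabla(f_{\rho_2}\circ z^*)(X)\|\le10n\kappa V\theta,\qquad \sup|f_{\rho_2}\circ z^*-F|\le V\rho_2 .
\]
By Lemma~\ref{l:ball}(i) applied to $\zeta_0$, the second bound implies $\|\E\nabla(f_{\rho_2}\circ z^*)(X)-\E\nabla F(X)\|\le nV\theta$. Finally, $\E\nabla F(X)=\nabla\bar F(x)$. The total bias is at most
\[
(162\kappa^3C+8n\kappa C+11n\kappa V)\theta\le\epsilon .
\]

\emph{Second moment.} We have $\|X-\bar x\|<\delta$ and $\|z_0+\rho_2\zeta'-z^*(X)\|\le\delta/2$. By Lemma~\ref{l:2}(ii), $\|P(X)^Tv_0-\bar v\|_{L^2}\le48V+2\kappa\sigma\le50V$. By Lemma~\ref{l:2}(i),
\[
\lambda_k\|\nabla_xh(X,u_k)\|\le\frac2\mu(\omega_gt_k+L_H\delta t_k^2)\|r_{k-1}\| .
\]
Both $\|t_k\|_{L^2}$ and $\|t_k^2\|_{L^2}$ are less than $5$. So the sum in \eqref{eq:id} has $L^2$ norm at most $160\kappa C(\omega_g+L_H\delta)/\mu\le160V$. Adding $\|e\|_{L^2}\le V$ completes the proof.
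\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Put $D=\delta/2$ and $\bar V=211V$. Fix an epoch $s$ and condition on the earlier epochs. Let $\bar v$ be the vector of Lemma~\ref{l:2} for $\bar x_s$. Define the nonnegative $1$-Lipschitz function
\[
\chi_s(v)=D^{-1}\max_{m\in\mathcal D_s}\ip{-v}{m}.
\]
The set $\mathcal D_s$ is convex and contains $0$, so $\tilde x_t$ and $\bar x_{s+1}$ lie in $\bar x_s+\mathcal D_s$. Since $\|Z\|\le2\delta\theta<\delta/2$,
\[
b_s:=\frac1T\sum_{t=1}^T\nabla\bar F(\tilde x_t)\in\partial_\delta F(\bar x_s).
\]
The function $\bar F$ is $C^1$. Integrating over each $\tau_t$ and using the bias bound of Lemma~\ref{l:4}, we get
\begin{equation}\label{eq:desc}
\E\bar F(\bar x_{s+1})-\bar F(\bar x_s)=\frac1T\sum_t\E\ip{\nabla\bar F(\tilde x_t)}{m_t}\le\frac1T\sum_t\E\ip{w_t}{m_t}+D\epsilon .
\end{equation}

For $m\in\mathcal D_s$, the projection inequality and Young's inequality give
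\begin{align*}
\ip{w_t}{m_{t+1}-m}&\le\tfrac1{2\eta}\big(\|m_t-m\|^2-\|m_{t+1}-m\|^2-\|m_{t+1}-m_t\|^2\big),\\
\ip{w_t}{m_t-m_{t+1}}&\le\ip{\bar v}{m_t-m_{t+1}}+\tfrac\eta2\|w_t-\bar v\|^2+\tfrac1{2\eta}\|m_{t+1}-m_t\|^2 .
\end{align*}
Add these, average over $t$, use $m_1=0$, and choose the best $m$. With $\bar w=\frac1T\sum_tw_t$, we obtain
\[
\frac1T\sum_t\ip{w_t}{m_t}\le-D\chi_s(\bar w)+\frac DT\chi_s(\bar v)+\frac{D^2}{2\eta T}+\frac{\eta}{2T}\sum_t\|w_t-\bar v\|^2 .
\]
Here $\chi_s(\bar v)\le\chi_s(\bar w)+\|\bar w-\bar v\|$, $T\ge2$, $\eta=D/(\bar V\sqrt T)$ and $\bar V/\sqrt T\le\epsilon$. By Lemma~\ref{l:4}, the expectation of the right side is at most $D(-\frac12\E\chi_s(\bar w)+2\epsilon)$.

The difference $\bar w-b_s$ is an average of biases of norm at most $\epsilon$, plus an average of martingale differences with second moments at most $\bar V^2$. Hence $\E\|\bar w-b_s\|\le2\epsilon$, and \eqref{eq:desc} becomes
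\[
\E\bar F(\bar x_{s+1})-\bar F(\bar x_s)\le D\big(-\tfrac12\E\chi_s(b_s)+4\epsilon\big).
\]
By Lemma~\ref{l:2}(ii) and $\E Z=0$, we have $|\bar F-F|\le96V\delta\theta\le\delta\epsilon/2$. Summing over the epochs gives
\[
\frac1S\sum_{s=1}^S\E\chi_s(b_s)\le8\epsilon+\frac{4(\Delta+\delta\epsilon)}{\delta S}\le9\epsilon .
\]

If $\X=\R^d$, then $\chi_s(v)=\|v\|$, and the claim follows. In general, let $x^+=\mathbb P_\X(\bar x_s-\gamma v)$, so that $\ip{v}{\bar x_s-x^+}\ge\|x^+-\bar x_s\|^2/\gamma$. If $\|x^+-\bar x_s\|\ge D$, the vector of length $D$ in the direction $x^+-\bar x_s$ lies in $\mathcal D_s$, and then $\chi_s(v)\ge\|\G(\bar x_s,v,\gamma)\|$. Otherwise $\|\G(\bar x_s,v,\gamma)\|<D/\gamma$. In both cases $\|\G(\bar x_s,v,\gamma)\|\le\chi_s(v)+D/\gamma$. Take $v=b_s$.

It remains to count gradients. In line 6 of Algorithm~\ref{alg:1}, GD starts within $2\kappa\rho_{2k+1}$ of the minimizer. In line 3 it starts within $2\kappa\delta$, except in the first iteration, where the bound is $\|\bar y-y^*(\bar x_1)\|+\kappa\delta$. Apart from that first call, each of the $K+1$ calls per iteration costs $O(\kappa\ln(1/\theta))$ by Lemma~\ref{l:1}(iii).
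\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Here $\hat L\delta\le\epsilon$ and $\delta/(2\gamma)=\epsilon/2$. Apply Theorem~\ref{th:1}, and recall that $\G$ is $1$-Lipschitz in $v$. In case (i), every element of $\partial_\delta F(\hat x)$ is within $L_F\delta\le\epsilon$ of $\nabla F(\hat x)$. In case (ii), $V\le3\epsilon$, so Lemma~\ref{l:2}(ii) bounds the diameter of $\partial_\delta F(\hat x)$ by $96V\le288\epsilon$.
\end{proof}

\subsection{Analysis of the Lower Bound}
Auxiliary symbols in this subsection are independent of those used for the algorithm. Set
\[
T=\lceil1/(\delta\epsilon)\rceil,\qquad m=\lceil\epsilon^{-4}\rceil,\qquad N=\omega/\epsilon\ge1 .
\]
We first construct bounded random functions that hide a linear function. We then build a chain and encode it as the solution map of a lower-level problem.

For $w\in\R^m$, define the unit vector
\[
\Phi(w)=\bigotimes_{j=1}^m(\cos w_j,\sin w_j)\in\R^{2^m}.
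\]
Let $\sS_j$ rotate the $j$th factor by a right angle, and put $\sS_v=\sum_jv_j\sS_j$. The matrices $\sS_j$ are orthogonal and skew-symmetric, and they commute. The derivative of $\Phi$ in direction $v$ is $\sS_v\Phi$. The vectors $\prod_{j\in I}\sS_j\Phi$, for $I\subseteq\{1,\dots,m\}$, are orthonormal. Therefore
\begin{equation}\label{eq:phi}
\ip{\sS_v\Phi}{\sS_b\Phi}=\ip vb,\qquad \|\sS_v^2\Phi\|\le\sqrt3\,\|v\|^2 .
\end{equation}
A \emph{field} is a random function $\phi(w)=m^{-1/2}\ip{\Phi(w)}{A\Phi(w)}$, where the matrix $A$ has independent standard Gaussian entries.

\begin{lemma}\label{l:field}
There is $B$ with $1\le B\lesssim\sqrt{\ln m}$ such that, with probability at least $1-e^{-m}$, the quantities $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ are at most $B$ on all of $\R^m$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. By \eqref{eq:phi}, each of $\phi(w)$, $\ip{v}{\nabla\phi(w)}$ and $\ip{v}{\nabla^2\phi(w)v}$ is a centered Gaussian with variance at most $36/m$. Each is also a trigonometric polynomial $\psi$ of degree at most $2$ in every $w_j$. Bernstein's inequality gives $\sup|\partial_j\psi|\le2\sup|\psi|$. Thus $\sup|\psi|$ is at most twice the maximum of $|\psi|$ on the uniform grid of $[0,2\pi)^m$ with $13m$ points per coordinate. Restricting $v$ to a $\frac14$-net of the sphere, of size at most $9^m$, loses at most another factor $2$. The failure probability is therefore at most $6(117m)^m\exp(-m(B/4)^2/72)$. Take $B$ to be a large multiple of $\sqrt{\ln m}$.
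\end{proof}
Call a field \emph{bad} if these bounds fail.

\begin{lemma}\label{l:probe}
Let $U\sim\mathcal N(0,I_m/m)$ and let $(\phi_s)$ be countably many fields, all independent. For given numbers $\lambda_s>0$, put
\begin{equation}\label{eq:psi}
\psi_s(w)=\ip Uw+\frac{\lambda_s}{B}\,\phi_s\Big(\frac{Nw}{\lambda_s}\Big).
\end{equation}
A \emph{probe} $(s,w)$ with $\|w\|\le1$ returns $\ip Uw$, $\psi_s(w)$ and $\nabla\psi_s(w)$. For any $k$ adaptively chosen probes $(s_j,w_j)$,
\[
\Pr\Big(\max_j\ip U{w_j}>\frac1{10}\Big)\le100\Big(\frac{k^2}m+\frac{kB^2}{N^2}\Big).
\]
\end{lemma}
\begin{proof}
We may assume that the strategy is deterministic. At most $k$ fields are used, and we may assign their matrices in order of first use. Then $(\sqrt mU,(A_s))$ is a finite-dimensional standard Gaussian vector. Every answer consists of linear functionals of this vector, chosen from the earlier answers. Condition on one functional at a time. It follows that, given the transcript, the vector is Gaussian, and its covariance is the orthogonal projector onto the common kernel $\mathcal K$ of these functionals.

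We construct elements of $\mathcal K$. Put $\Phi_j=\Phi(Nw_j/\lambda_{s_j})$, and let $Q_s$ be the orthogonal projector onto $\mathrm{span}\{\Phi_j:s_j=s\}$. Let $W$ be the space of $b\in\R^m$ with $\ip b{w_j}=0$ for all $j$ and $\ip{\Phi_j}{\sS_b\Phi_l}=0$ for all $j<l$. Then $\dim W\ge m-k^2$. For $b\in W$, skew-symmetry gives $Q_s\sS_bQ_s=0$.

Consider the function $\ip{\Phi}{\sS_bQ_s\Phi}$ at a point $Nw_j/\lambda_s$ with $s_j=s$. Its value there is $\ip{\Phi_j}{\sS_b\Phi_j}=0$. Its derivative in direction $v$ is
\[
\ip{\sS_v\Phi_j}{\sS_b\Phi_j}+\ip{\Phi_j}{Q_s\sS_bQ_s\sS_v\Phi_j}=\ip vb .
\]
Hence $(b,A^b)\in\mathcal K$, where $A^b_s=-(B/N)\sS_bQ_s$. Let $\|A^b\|_F^2$ be the sum over $s$ of the squared Frobenius norms. For a unit vector $b\in W$, projecting $(b,0)$ onto the line through $(b,A^b)$ gives
\[
\mathrm{Var}\big(\sqrt m\ip Ub\mid\text{transcript}\big)\ge\frac1{1+\|A^b\|_F^2}\ge1-\|A^b\|_F^2 .
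\]
The map $b\mapsto A^b$ is linear on $\R^m$. So the sum of $\|A^b\|_F^2$ over an orthonormal basis of $W$ is at most
\[
\frac{B^2}{N^2}\sum_{j=1}^m\sum_s\|\sS_jQ_s\|_F^2=\frac{B^2}{N^2}\,m\sum_s\mathrm{rank}\,Q_s\le\frac{mkB^2}{N^2}.
\]
The conditional covariance of $U$ therefore has trace at least $1-k^2/m-kB^2/N^2$. Since $\E\|U\|^2=1$, the conditional mean $\hat U$ satisfies $\E\|\hat U\|^2\le k^2/m+kB^2/N^2$. Each $\ip U{w_j}$ belongs to the transcript, so it equals $\ip{\hat U}{w_j}\le\|\hat U\|$. Markov's inequality completes the proof.
\end{proof}

We next define the chain. Let $x=(x_1,\dots,x_T)\in(\R^m)^T$ and $\Psi(w)=w/\sqrt{1+\|w\|^2}$. The first two derivatives of $\Psi$ are bounded by absolute constants. Given $U_1,\dots,U_T\in\R^m$, put $b_0=1$ and
\[
\nu_i=\ip{U_i}{\Psi(x_i)},\quad \vartheta_i=\tfrac\pi2\min\{1,(10\nu_i-1)_+\},\quad b_i=\sin^2\vartheta_i,\quad \Theta_i=b_{i-1}\prod_{j=i}^T(1-b_j).
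\]
As a function of $\nu_i$, the gate $b_i$ has the Lipschitz derivative $b_i'=10\pi\sqrt{b_i(1-b_i)}$. It equals $0$ for $\nu_i\le\frac1{10}$ and $1$ for $\nu_i\ge\frac15$. In independent trials with success probabilities $b_0,\dots,b_T$, the number $\Theta_i$ is the probability that the last success has index $i-1$. So $\sum_{i=1}^T\Theta_i\le1$. Define
\[
\tilde Y=-5\sum_{i=1}^Tb_i,\qquad Y=\tilde Y-\sum_{i=1}^T\Theta_i\nu_i,\qquad R=\sum_{i=1}^Tr(\|x_i\|),
\]
where $r(0)=0$ and $r'(t)=\min\{1,(t-1)_+\}$.

\begin{lemma}\label{l:chain}
Suppose that $\frac12\le\|U_i\|\le2$ for all $i$.
\begin{itemize}
\item[(i)] Let $\psi_1,\dots,\psi_T$ be smooth, with values, gradients and Hessians bounded on the unit ball by $A_0$, $A_1$ and $A_2$. Then $E=\sum_i\Theta_i\psi_i(\Psi(x_i))$ satisfies $|E|\le A_0$, $\|\nabla E\|\lesssim A_0+A_1$ and $\mathrm{Lip}(\nabla E)\lesssim A_0+A_1+A_2$.
\item[(ii)] $|Y|\le7T$. The gradients of $\tilde Y$, $Y$ and $R$ have norm $\lesssim\sqrt T$ and Lipschitz constant $\lesssim1$.
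\item[(iii)] If $\nu_T\le\frac1{10}$, then $\|\nabla(Y+R)\|\ge c_1$ for an absolute constant $c_1>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use the map $\Phi$ with $T$ factors, and put $\varphi=\Phi(\vartheta)$. Its squared coordinates are the probabilities of the outcomes of the trials. So $\Theta_i=\|\Pi_i\varphi\|^2$, where the $\Pi_i$ project onto disjoint sets of coordinates. Work outside the null set on which some $\nu_j\in\{\frac1{10},\frac15\}$, and let dots denote derivatives along a unit direction. Each $\vartheta_j$ depends on its own block only, so $\|\dot\vartheta\|,\|\ddot\vartheta\|\lesssim1$. By \eqref{eq:phi}, $\|\dot\varphi\|,\|\ddot\varphi\|\lesssim1$. The Cauchy--Schwarz inequality gives
\[
\sum_i|\dot\Theta_i|\le2\|\dot\varphi\|\lesssim1,\qquad \sum_i|\ddot\Theta_i|\le2\|\dot\varphi\|^2+2\|\ddot\varphi\|\lesssim1 .
\]
The product rule now bounds $\nabla E$ and $\nabla^2E$ almost everywhere. This suffices because $\nabla E$ is locally Lipschitz.

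(ii) The functions $\tilde Y$ and $R$ are sums over separate blocks, and (i) applies to $Y-\tilde Y$.

(iii) Regard $Y$ as a function of $\nu$, and let $\beta_j=-\partial Y/\partial\nu_j$. With the factors $\nu_i$ held fixed, $\sum_i\Theta_i\nu_i$ is affine in $b_j\in[0,1]$ and lies in $[-2,2]$. Its slope therefore lies in $[-4,4]$, and
\[
\Theta_j+b_j'\le\beta_j\le\Theta_j+9b_j'\le143 .
\]
Let $i-1$ be the last index with $b_{i-1}\ge\frac12$. Since $b_T=0$, we have $i\le T$. If $\sum_{j\ge i}b_j\le\frac12$, then $\Theta_i\ge\frac14$. Otherwise $\sum_{j\ge i}(b_j')^2\ge50\pi^2\sum_{j\ge i}b_j>1$. In both cases $\sum_j\beta_j^2\ge\frac1{16}$.

It remains to show that the $j$th block of $\nabla(Y+R)$,
\[
r'(\|x_j\|)\frac{x_j}{\|x_j\|}-\beta_j\nabla\Psi(x_j)U_j,
\]
has norm $\gtrsim\beta_j$. Assume $\beta_j>0$, so that $\nu_j<\frac15$. Put $\varsigma=\sqrt{1+\|x_j\|^2}$. The symmetric matrix $\nabla\Psi(x_j)$ has eigenvalue $\varsigma^{-3}$ along $x_j$ and $\varsigma^{-1}$ on $x_j^\perp$. There are three cases.
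\begin{itemize}
\item If $\varsigma\ge600$, the norm is at least $1-286/600>\frac12$.
\item If $\varsigma<600$, and $\|x_j\|\le1$ or $\ip{U_j}{x_j}\le0$, the two signed terms have nonnegative inner product. The norm is then at least $\beta_j\varsigma^{-3}/2$.
\item Otherwise, the component of $U_j$ along $x_j$ lies in $(0,\sqrt2/5)$. Its orthogonal component has norm at least $\frac25$, so the block has norm at least $2\beta_j/(5\varsigma)$.\qedhere
\end{itemize}
\end{proof}

We now build the bilevel problem. Choose an absolute constant $C_1\ge\max\{1,2\,\mathrm{Lip}(\nabla(Y+R))/c_1\}$. Put $\ell=C_1\delta$, and write $[E](x)=\ell\epsilon\,E(x/\ell)$ for any function $E$. Fix a smooth even function $\chi\ge0$, supported in $\frac12\le|t|\le2$, with $\sum_{s\in2^{\mathbb Z}}\chi(t/s)=1$ for $t\ne0$. Define $\varrho$ by $\varrho(0)=0$ and $\varrho'(t)=t\chi(t)$. Then
\begin{equation}\label{eq:pu}
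\sum_{s}s\varrho'(u/s)=u,\qquad \sum_s\varrho''(u/s)=1\quad(u\ne0).
\end{equation}
Fix an absolute constant $0<a\le\frac14$ with $4a\sup|\varrho'''|\le\frac12$. Put $\bar s=14C_1/a$ and $\lambda_s=a\omega s/(\ell\epsilon)$. Call the scale $s$ \emph{fine} if $\lambda_s\le2$. Every fine scale is at most $\bar s$.

Draw independent vectors $U_i\sim\mathcal N(0,I_m/m)$ and fields $\phi_{i,s}$, for $i\le T$ and fine $s$. We call $U_i$ together with its fields \emph{link $i$}. Replace each bad field by zero, and define $\psi_{i,s}$ by \eqref{eq:psi}. Set
\[
y_s=\begin{cases}\big[\tilde Y-\sum_i\Theta_i\psi_{i,s}(\Psi(x_i))\big]&\text{if $s$ is fine},\\ [\tilde Y]&\text{if $s\le\bar s$ is not fine},\\ 0&\text{if }s>\bar s,\end{cases}
\]
and
\[
g(x,y)=\sum_{s\in2^{\mathbb Z}}s^2\varrho\Big(\frac{y-y_s(x)}s\Big),\qquad f(x,y)=\frac4{c_1}\big(y+[R](x)\big).
\]

\begin{lemma}\label{l:inst}
Suppose that $\frac12\le\|U_i\|\le2$ for all $i$. Then $y^*=[Y]$, and the problem satisfies Assumptions \ref{a:1}--\ref{a:4} and parts (i)--(ii) of Theorem~\ref{th:3}. If $\nu_T(x/\ell)\le\frac1{10}$, then $\mathrm{dist}(0,\partial_\delta F(x))\ge2\epsilon$.
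\end{lemma}
\begin{proof}
We have $\ell\epsilon T\le2C_1$, $\epsilon\sqrt T\le\sqrt2$ and $\epsilon/\ell\le1$. By Lemma~\ref{l:chain}(ii), $|[Y]|\le a\bar s$, and the gradients of $[Y]$ and $[R]$ are bounded and Lipschitz with absolute constants. We claim that, for $s\le\bar s$,
\begin{equation}\label{eq:ys}
|y_s-[Y]|\le a\omega s,\qquad \|\nabla(y_s-[Y])\|\lesssim\omega,\qquad \mathrm{Lip}(\nabla y_s)\lesssim1/s .
\end{equation}
For fine $s$, apply Lemma~\ref{l:chain}(i) with $(A_0,A_1,A_2)=(\lambda_s,N,N^2/\lambda_s)$. After scaling, the three bounds for $y_s-[Y]$ are $\ell\epsilon\lambda_s=a\omega s$, $O(\epsilon N)=O(\omega)$ and $O(\epsilon N^2/(\ell\lambda_s))=O(\omega/s)$. For the other scales $s\le\bar s$, apply it with $(2,2,0)$, and use $2<\lambda_s$ and $\epsilon\le\omega$. This proves \eqref{eq:ys}.

Put $u=y-[Y](x)$ and $t_s=(y-y_s(x))/s$. For every scale, $|t_s-u/s|\le a$. Call $s$ \emph{active} if $\frac14<|u|/s<4$. At most four scales are active. At an inactive scale, all derivatives of $\varrho$ vanish at $t_s$ and at $u/s$. Thus
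\begin{equation}\label{eq:oracle}
g=\sum_{s\text{ active}}s^2\varrho(t_s)+\varrho(2)\sum_{s\le|u|/4}s^2,\qquad \nabla g=\sum_{s\text{ active}}s\varrho'(t_s)\nabla(y-y_s).
\end{equation}
The first formula gives $0\le g\lesssim u^2$, so the second also holds where $u=0$.

\emph{Smoothness.} By \eqref{eq:ys} and \eqref{eq:oracle}, $\|\nabla g\|\lesssim|u|$, and $\nabla g$ is locally $O(1)$-Lipschitz where $u\ne0$. If a segment $[z,z']$ meets $\{u=0\}$, then $\|\nabla g(z)-\nabla g(z')\|\lesssim|u(z)|+|u(z')|\lesssim\|z-z'\|$. Hence $L_g\lesssim1$.

\emph{Strong convexity.} By \eqref{eq:pu}, $|\partial_{yy}g-1|\le4a\sup|\varrho'''|\le\frac12$ where $u\ne0$. So $g(x,\cdot)$ is $\frac12$-strongly convex, with minimizer $[Y](x)$.

\emph{Jumps.} The function $\Xi(t)=\sum_{s>\bar s}s\varrho'(t/s)$ is smooth, vanishes near $0$, and equals $t$ for large $|t|$. So $\Gamma=u-\Xi(u)+\Xi(y)$ has an $O(1)$-Lipschitz gradient. Where $u\ne0$, \eqref{eq:pu} gives
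\[
\nabla(\partial_yg-\Gamma)=\sum_{s\le\bar s}\big(\varrho''(t_s)\nabla(y-y_s)-\varrho''(u/s)\nabla u\big).
\]
At most four terms are nonzero, and each is $O(\omega)$ by \eqref{eq:ys}. Hence $\omega_g\lesssim\omega$ and $L_H\lesssim1$.

Finally, $F=\frac4{c_1}[Y+R]$. The remaining constants are bounded because $[Y]$ is bounded and $R\ge R(0)=0$. Also $Y(0)=0$. If $\nu_T(x/\ell)\le\frac1{10}$, then $\|\nabla F(x)\|\ge4\epsilon$ by Lemma~\ref{l:chain}(iii). By the choice of $C_1$, all gradients within distance $\delta$ of $x$ differ from $\nabla F(x)$ by at most $2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Let $k_0=\lfloor N^2/(10^4B^2)\rfloor$. Count the output as one more query, and let $Q$ be the resulting budget. For small $c$ and $\epsilon_0$, we have $Q<\max\{T,Tk_0/2\}$. Below, $\nu_j$ and $b_j$ are evaluated at $x/\ell$. The function $f$ is not random, so only the answers about $g$ matter.

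\emph{A simulated oracle.} The simulation keeps a counter $I$, initially $1$. At a query $(x,y)$, it first raises $I$ by one if $\nu_I>\frac1{10}$, and it halts if $I=T+1$. It then evaluates \eqref{eq:oracle} with $b_j$ and $\nabla b_j$ set to zero for $j\ge I$, and without replacing bad fields. We run the algorithm on this oracle for at most $Q$ queries, extending it arbitrarily to transcripts on which it is undefined.

A simulated answer does not use the links beyond $I$. It uses link $I$ only through at most five probes at the point $\Psi(x_I/\ell)$. One probe gives $\nu_I$, and hence $u$ and the active scales. The others give $\psi_{I,s}$ and its gradient at the active fine scales.

\emph{The counter advances slowly.} Call link $i$ \emph{fast} if the counter leaves $i$ after fewer than $k_0$ queries have been answered with $I=i$. Condition on the other links and on the algorithm's random seed. If link $i$ is fast, then one of its first $5k_0$ probes has $\ip{U_i}w>\frac1{10}$. Since $N^4\le m$, Lemma~\ref{l:probe} bounds the probability of this by
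\[
100\Big(\frac{25k_0^2}m+\frac{5k_0B^2}{N^2}\Big)\le\frac1{10}.
\]
By Markov's inequality, with probability at least $\frac45$ at most $T/2$ links are fast. In that case, reaching $I=T+1$ takes at least $\max\{T,Tk_0/2\}>Q$ queries. So $I\le T$ throughout.

\emph{The simulation agrees with the true oracle.} We exclude three events in the simulated run.
\begin{itemize}
\item Some $\|U_i\|$ lies outside $[\frac12,2]$. By Chebyshev's inequality, this has probability at most $4T/m$.
\item At some query, $\nu_j>\frac1{10}$ for an index $j$ larger than the counter before that query. Such a $U_j$ has not been used, so $\nu_j$ is conditionally a centered Gaussian with variance at most $1/m$. The probability is at most $QTe^{-m/200}$.
\item Some $\phi_{i,s}$ is bad and $s$ is active at some query. The run does not use $\phi_{i,s}$ before $s$ first becomes active, so these two events are independent. At most $4Q$ scales become active. The probability is at most $4QTe^{-m}$.
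\end{itemize}
Since $T\le2\epsilon^{-2}$ and $Q\le2\epsilon^{-4}$, these probabilities sum to less than $\frac1{10}$ when $\epsilon_0$ is small.

Outside these events, at each query we have $\nu_j\le\frac1{10}$ for all $j\ge I$ after the update of the counter. So $b_j$ and $\nabla b_j$ do vanish, and no bad field is used. By induction on the queries, the simulated run is the true run.

With probability at least $\frac45-\frac1{10}>\frac23$, therefore, the hypothesis of Lemma~\ref{l:inst} holds and the output has $\nu_T\le\frac1{10}$. By averaging, there is a fixed problem satisfying that hypothesis on which the output has $\nu_T\le\frac1{10}$ with probability at least $\frac23$. Lemma~\ref{l:inst} completes the proof.
\end{proof}

\end{document}
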